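# When Nearest-Neighbor Rankings Converge, the Data Are Flat

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor distances are widely used to rank points: by density, to discard outliers, and by trust, to flag doubtful predictions. The standard guarantees assume that the data have a density on Euclidean space or on manifolds, although the algorithms never use this structure. We show that a local form of the assumption is necessary.

Let $\mu$ be any compactly supported distribution on $\mathbb R^D$. If, for almost every $\alpha$, the $k$-NN estimate of the $\alpha$-high-density-set converges at some polynomial rate, then the local dimension of $\mu$ is an integer at almost every point where it exists. If $\mu$ has no zero-dimensional part, any rate faster than $1/\log n$ already forces $\mu$ to be flat at almost all scales, and this threshold is sharp. For the $k$-NN trust score no rate is needed: it ranks predictions consistently in every nondegenerate binary problem exactly when $\mu$ is flat, with a common dimension, at almost all scales. The proofs rest on a quantitative rigidity lemma and on a characterization of flatness by the entropy of nearest-neighbor distances.

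## 1 Introduction

Deciding which data points are typical, and which predictions are safe to act on, is often done with nearest neighbors. The trust score of Jiang, Kim, Guan and Gupta [1] does both. It first removes the $\alpha$-fraction of each class with the largest $k$-NN radius. It then compares the distances from a test point to the predicted class and to the other classes.

The filtering step is told neither a dimension nor a density level, so it can be run on any distribution. Jiang et al. proved that it converges at polynomial rates when the data have a density on $\mathbb R^D$, on an unknown manifold, or on a manifold mixed with noise. One would like to regard the manifold as a convenience of the proof. After all, $k$-NN classification is consistent for every distribution [2], and $k$-NN regression adapts to intrinsic dimensions that need not be integers [3].

In this paper we show that the manifold is not a convenience. We prove three converses.

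- Polynomial convergence of the filter forces the dimension to be an integer (Theorem 1).
- Convergence faster than $1/\log n$ forces typical neighborhoods, at almost all scales, to resemble the uniform measure on a linear subspace (Theorem 3). A Cantor set attains the rate $1/\log n$.
- Consistent ranking by the trust score forces the same flatness. Flatness with a common dimension is necessary and sufficient for consistency in all problems (Theorem 4).

The difficulty is that these hypotheses concern only the *order* of distances. An order can be stable while ratios of radii oscillate or diverge. Our main observation is that a stable order lets one describe a point's nearest-neighbor distances, across all scales, with very few bits. We show that such a short description exists exactly for flat distributions (Theorem 2).

## 2 Related Work

Rates for level-set estimation are known for densities on $\mathbb R^D$ [4, 5] and on manifolds [6]. Rinaldo and Wasserman [7] treat mixtures of components of different dimensions. The closest statistical work, besides [1], is by Chen [8], who proves that kernel density *rankings* converge for distributions built from smooth strata. These results go from geometry to convergence. Ours go in the opposite direction.

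The closest mathematical results are density theorems. Marstrand [9] showed that if $\mu(B(x,r))/r^\beta$ has a positive finite limit on a set of positive measure, then $\beta$ is an integer. Preiss [10] deduced rectifiability from the existence of such limits, and also studied other functions of $r$ in place of $r^\beta$. Kirchheim and Preiss [11] used Gaussian integrals to show that a measure giving equal mass to equal balls centered on its support lives on an analytic variety. Quantitative regularity is known when the integer exponent is given in advance [12].

All of these results assume numerical information about the masses of balls. To our knowledge, the ordinal theorems below and the entropy characterization are new. We use the theorem of [11] directly, and our Lemma 2 is a quantitative development of its Gaussian argument.

Averaging magnifications over scales, and moving the center of a magnification to a typical point, come from the theory of tangent distributions [13, 14, 15]. Entropy sums along dyadic partitions and randomly shifted grids are standard tools there [16, 17]. We index balls by their mass, as Chaudhuri and Dasgupta do [18].

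## 3 Algorithms: High-Density Sets and the Trust Score

Throughout, $\mu$ is a Borel probability measure on $\mathbb R^D$ with compact support, scaled to have diameter at most 1. Balls are closed. The sample $X_1,\dots,X_n$ is i.i.d. from $\mu$, and $k=\lceil n^\theta\rceil$ for an arbitrary fixed $\theta\in(0,1)$. Let $r_k(x)$ be the distance from $x$ to its $k$-th nearest sample point.

> **Algorithm 1 (estimating the $\alpha$-high-density-set [1]).** Let $\varepsilon$ be the infimum of the $r>0$ for which at most $\alpha n$ sample points have $r_k(X_i)>r$. Return $\widehat H_\alpha=\{X_i:r_k(X_i)\le\varepsilon\}$.

Since $\mu$ need not have a density, we allow the algorithm to converge to anything of the right mass.

**Definition 1.** A *target* is a Borel function $q$ such that $q(X)$ is uniform on $[0,1]$ for $X\sim\mu$. Put $H_\alpha=\{q>\alpha\}$. The *error* $\mathrm{Err}_n(\alpha)$ is the expected fraction of sample points that belong to exactly one of $\widehat H_\alpha$ and $H_\alpha$.

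**Remark 1.** The outputs are nested in $\alpha$. Hence any limiting sets of masses $1-\alpha$ are nested up to null sets, and come from a target.

Hausdorff bounds such as those of [1] control this error. Suppose that $\widehat H_\alpha$ lies within distance $\varepsilon$ of $H_\alpha$ with probability at least $1-1/n$, and that the $\varepsilon$-neighborhood of $H_\alpha$ has mass at most $1-\alpha+C\varepsilon^c$. Since at least $(1-\alpha)n$ points are kept, $\mathrm{Err}_n(\alpha)\le 2C\varepsilon^c+2/n$.

For the trust score we take binary labels, $k$-NN distances and no filtering. The last two choices are proposed in Remarks 1 and 2 of [1].

> **Algorithm 2 (trust score).** Let $r_k^y(x)$ be the distance from $x$ to the $k$-th nearest sample point with label $y\in\{0,1\}$. For a classifier $h$, return
> $$\xi(x)=r_k^{1-h(x)}(x)\big/r_k^{h(x)}(x).$$
> If a class has fewer than $k$ points, return 1.

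## 4 Theoretical Analysis

This section states the results. All proofs are in the Appendix.

### 4.1 Analysis of Algorithm 1 at Polynomial Rates

The *local dimension* of $\mu$ at $x$ is $\lim_{r\to0}\log\mu(B(x,r))/\log r$, when the limit exists.

**Theorem 1 (polynomial rates force integer dimension).** Let $q$ be any target. Let $\mathcal A$ be the set of $\alpha$ for which $\mathrm{Err}_n(\alpha)=O(n^{-c})$ for some $c=c(\alpha)>0$. Then, at $\mu$-almost every $x$ with $q(x)\in\mathcal A$, the local dimension is an integer if it exists.

Self-similar measures have an almost everywhere constant local dimension [19], and so does any reweighting of one by a density. If that dimension is not an integer, Algorithm 1 has no polynomial rate for almost every $\alpha$, whatever the target. Exceptional values of $\alpha$ can occur, for example one that separates two distant Cantor sets of different dimensions.

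### 4.2 Analysis of Nearest-Neighbor Distances Across Scales

For $t\ge0$ define the population version of the $k$-NN radius at $k/n=e^{-t}$:
$$\rho_t(x)=\inf\{r\ge0:\mu(B(x,r))\ge e^{-t}\},\qquad \ell_t(x)=-\log\rho_t(x).$$
For $t<0$ put $\rho_t=\rho_0$. The remaining theorems exclude zero-dimensional parts, such as atoms.

**Assumption 1.** For $\mu$-almost every $x$, $\liminf_{r\to0}\log\mu(B(x,r))/\log r>0$.

The magnified neighborhood of $x$ is the measure
$$\mu_{x,t}(S)=e^t\mu(x+\rho_t(x)S).$$
A measure is *flat* if it is Lebesgue measure on a linear subspace of dimension $d\in\{1,\dots,D\}$, normalized to give the unit ball mass 1. Let $\mathcal F$ be the set of flat measures. Fix a metric for vague convergence, that is, convergence against compactly supported continuous functions.

Under $\mathbb P_T$, let $X\sim\mu$ and let $t$ be independent and uniform on $[0,T]$. Convergence in probability refers to $\mathbb P_T$ as $T\to\infty$.

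**Definition 2.** The measure $\mu$ is *flat at almost all scales* if $\operatorname{dist}(\mu_{X,t},\mathcal F)\to0$ in probability. We write $d(x,t)$ for the dimension of a nearest flat measure.

Every density on a $C^1$ manifold of positive dimension has this property, as does every countable mixture of such densities.

**Definition 3.** A *short code* is a family of finite-valued Borel maps $Z_T$ whose Shannon entropy satisfies $H(Z_T(X))=o(T)$.

**Theorem 2 (flatness is zero entropy).** Suppose Assumption 1 holds. Let $a,b$ be real Borel functions with $a\ne b$ almost everywhere. Then $\mu$ is flat at almost all scales if and only if there are a short code $Z_T$ and measurable functions $\Phi_T$ such that
$$\ell_{t+a(X)}(X)-\ell_{t+b(X)}(X)-\Phi_T(Z_T(X),t)\to0\quad\text{in probability}.\tag{1}$$

### 4.3 Analysis of Algorithm 1 at Logarithmic Rates

The rank $q(x)$, suitably rounded, is a code with $O(\log T)$ bits. This gives the next result.

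**Theorem 3.** Suppose Assumption 1 holds, and let $q$ be any target.

(a) If $\mathrm{Err}_n(\alpha)=o(1/\log n)$ for almost every $\alpha$, then $\mu$ is flat at almost all scales.

(b) Suppose $C^{-1}r^\beta\le\mu(B(x,r))\le Cr^\beta$ for all $x$ in the support and $r\le1$, where $\beta$ is not an integer. Then $\mathrm{Err}_n(\alpha)\not\to0$ for a set of $\alpha$ of positive measure.

### 4.4 Analysis of Algorithm 2: the Trust Score

A *problem* consists of a law for $(X,Y)$ with marginal $\mu$ and a Borel classifier $h$. Let $p(x)=\mathbb P(Y=h(x)\mid X=x)$. Call the problem *nondegenerate* if $p(X)$ has no atoms.

Trust scores are evaluated in [1] by their precision at each percentile, which is maximized by ranking according to $p$. For independent test points $X,X'$, put
$$\mathrm{Mis}_n=\mathbb P\big(p(X)>p(X'),\ \xi(X)\le\xi(X')\big).$$
We say that $\xi$ *ranks consistently* if $(\log N)^{-1}\sum_{n\le N}\mathrm{Mis}_n/n\to0$. This holds in particular if $\mathrm{Mis}_n\to0$.

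**Theorem 4.** Suppose Assumption 1 holds.

(a) If $\xi$ ranks consistently in a single nondegenerate problem, then $\mu$ is flat at almost all scales.

(b) The score $\xi$ ranks consistently in every nondegenerate problem if and only if $\mu$ is flat at almost all scales and $\mathbb P_T(d(X,t)\ne d(X',t))\to0$.

So the trust score ranks consistently on a manifold of unknown dimension, with no smoothness of the density or the labels. On a lower-dimensional manifold mixed with full-dimensional noise, the unfiltered score fails in some problem.

## 5 Examples

Two examples, verified in Appendix G, show the limits of these converses.

**Example 1 (the threshold $1/\log n$ is sharp).** Start from $I_\emptyset=[0,1]$. For a binary word $w$ of length $j$, put $u_w=\sum_iw_i2^{-i}$. Let $I_{w0},I_{w1}$ be the intervals of length $e^{-2-u_w}|I_w|$ at the two ends of $I_w$, and let $\mu(I_w)=2^{-j}$. Then $\mathrm{Err}_n(\alpha)=O(1/\log n)$ uniformly in $\alpha$ for a suitable target, but $\mu$ is not flat at almost all scales.

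**Example 2 (an actual manifold need not exist).** Let $\varepsilon_j=4^{-3^j}$. Let $\mu$ be the law of $(U,\sum_{j\ge0}w_j\varepsilon_j)$, up to scaling, where $U$ has density $\frac12+u$ on $[0,1]$ and the $w_j$ are independent fair bits. Algorithm 1 converges at a polynomial rate for every $\alpha$. Yet $\mu$ is singular with respect to area and gives no mass to any curve of finite length.

## Conclusion

Nearest-neighbor density filters and trust scores do not need to be told about a manifold, but they do need local flatness. Their convergence is itself evidence about the geometry of the data.

The results are asymptotic and concern polynomially growing $k$. Theorems 2–4 use compactness and give no rate of flattening. We have not determined which rates strictly between logarithmic and polynomial are possible in non-integer dimension.

# Appendix

Constants $C$ may change from line to line, and $\wedge$ denotes the minimum.

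## A Supporting Results for Theorem 1 Proof

Put $n(t)=\lceil e^{t/(1-\theta)}\rceil$ and $\sigma_t=n(t)^{-\theta/3}$. For $n=n(t)$ we have $k/n=e^{-t}(1+O(n^{-\theta}))$.

The closed ball of radius $\rho_s(x)$ has mass at least $e^{-s}$, and the open ball has mass at most $e^{-s}$. Chernoff's bound and a union bound therefore show that, for large $t$, with probability at least $1-1/(2n)$,
$$\ell_{t-\sigma_t}(X_i)\le-\log r_k(X_i)\le\ell_{t+\sigma_t}(X_i)\quad\text{for all }i\le n.\tag{2}$$

Let $Q_t$ be the quantile function of $\ell_t(X)$, with $Q_t(u)=0$ for $u\le0$ and $Q_t(u)=\infty$ for $u>1$. It is nondecreasing in both $t$ and $u$.

For a Borel set $A\subset(0,1)$, let $A_\delta$ be the set of $u$ such that $A$ fills at least half of each of $[u-\delta,u]$ and $[u,u+\delta]$. By Lebesgue's density theorem, $|A\setminus A_\delta|\to0$ as $\delta\to0$.

The first lemma turns information about ranks into information about values.

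**Lemma 1.** Let $T>T_0$ with $T_0$ large, let $M\ge1$, and let $\sigma_{T_0-1}\le\delta\le1$. Put $Z=\delta\lfloor q/\delta\rfloor$ and
$$\Delta=\sup\{\mathrm{Err}_n(\alpha):\alpha\in A,\ n\ge n(T_0-1)\}.$$
Then
$$\frac1T\int_{T_0}^T\mathbb E\Big[1\wedge\big|M\wedge\ell_t(X)-M\wedge Q_t(Z(X))\big|\,;\ q(X)\in A_\delta\Big]dt\le C\Big(M\delta+\frac\Delta\delta\Big).$$

*Proof.* Fix $t\ge T_0-1$ and $n=n(t)$. Write $q=q(X_1)$ and
$$\hat q=n^{-1}\#\{i:r_k(X_i)\ge r_k(X_1)\}.$$
Algorithm 1 keeps $X_1$ exactly when $\hat q>\alpha$. It therefore errs on $X_1$ for every $\alpha$ strictly between $q$ and $\hat q$. Integrating over $\alpha\in A$ gives
$$\mathbb P(q\in A_\delta,\ |\hat q-q|>\delta)\le2\Delta/\delta.$$

The number $-\log r_k(X_1)$ is the $n\hat q$-th smallest of the $-\log r_k(X_i)$. By (2), it lies between the corresponding order statistics of the two i.i.d. samples $\ell_{t\pm\sigma_t}(X_i)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it then lies between $Q_{t-\sigma_t}(\hat q-\sigma_t)$ and $Q_{t+\sigma_t}(\hat q+\sigma_t)$. These statements fail with total probability at most $1/n\le\delta$.

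Using (2) again, on $\{q\in A_\delta\}$ and outside probability $2\Delta/\delta+\delta$ we have
$$Q_{t-\delta}(q-2\delta)\le\ell_{t+\delta}(X_1),\qquad \ell_{t-\delta}(X_1)\le Q_{t+\delta}(q+2\delta).$$
For $t\ge T_0$, apply this at $t-\delta$ and at $t+\delta$. Outside twice that probability, both $\ell_t(X_1)$ and $Q_t(Z(X_1))$ lie in
$$[Q_{t-2\delta}(q-2\delta),\ Q_{t+2\delta}(q+2\delta)].\tag{3}$$
After truncation at $M$, monotonicity bounds the integral of the length of (3) over $(t,q)\in[T_0,T]\times[0,1]$ by $4\delta MT+4\delta M$. ∎

For a measure $\nu$, write $G(x,s)=\int e^{-|x-y|^2/s^2}d\nu(y)$. The next lemma says that, in non-integer dimension, a set on which these averages nearly agree is polynomially small.

**Lemma 2.** Let $\beta\in(0,D)$ be a non-integer. There is $\gamma=\gamma(\beta,D)>0$ such that the following holds for all $\varepsilon<\varepsilon_0(\beta,D)$, with $\Lambda=\varepsilon^{-\gamma}$. Let $\nu$ be a Radon measure and $F$ a set of diameter at most 1. Suppose that for all $x,y\in F$:

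1. $\nu(B(x,s))\le\Lambda s^\beta$ for $s\ge\varepsilon$, and $\nu(B(x,s))\ge s^\beta/\Lambda$ for $\varepsilon\le s\le1$;
2. $|G(x,s)-G(y,s)|\le\varepsilon G(x,s)$ for $\varepsilon\le s\le1$.

Then $F$ can be covered by at most $\varepsilon^{-\beta+\gamma}$ sets of diameter at most $\varepsilon$.

*Proof.* Call $F'\subset F$ *$(d,c)$-thin* if there is $R\in[\varepsilon^{1-c},1]$ such that every subset of $F'$ of diameter at most $R$ lies within distance $\varepsilon^cR$ of an affine $d$-plane. The set $F$ is $(D,1)$-thin. We lower $d$ one step at a time.

**Claim.** Let $d>\beta$ be an integer and $0<c\le1$. There is $c'\in(0,c)$, depending only on $\beta,D,c$, such that for small $\gamma$ and $\varepsilon$ every $(d,c)$-thin set is a union of at most $C\log(1/\varepsilon)$ sets that are $(d-1,c')$-thin.

Let $F'$ be $(d,c)$-thin with radius $R$. Put $\tau=\varepsilon^{c/2}$ and $\beta'=(\beta+\lceil\beta\rceil)/2$, so that $\beta<\beta'<d$.

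*Choosing a scale.* For $x\in F'$, choose $s\in\{2^i\tau R:i\ge0\}$ to maximize $\nu(B(x,s))/s^{\beta'}$. Condition 1 gives $s\le\tau R\Lambda^{2/(\beta'-\beta)}$, which is at most $R$ for small $\gamma$. By maximality, the measure $\nu(x+s\,\cdot)/\nu(B(x,s))$ belongs to the vaguely compact set
$$\mathcal K=\{\lambda:\ \lambda(B(0,1))\ge1,\ \ \lambda(B(0,u))\le(2u)^{\beta'}\text{ for all }u\ge1\}.$$

*Finding a large derivative.* For $\lambda\in\mathcal K$, let $g_\lambda(v)=\int e^{-|v-y|^2}d\lambda(y)$. This function is real analytic, and $1/e\le g_\lambda(0)\le C$. Each of its derivatives is continuous in $\lambda$ and bounded on $B(0,1)$ uniformly over $\mathcal K$.

If $P$ is a $d$-dimensional subspace, the integral of $g_\lambda$ over $P\cap B(0,u)$ is $O(u^{\beta'})=o(u^d)$. So $g_\lambda$ is not constant on $P$. By compactness there is $m=m(\beta,D)$ with the following property. For every $\lambda\in\mathcal K$ and every orthonormal $d$-frame, some partial derivative of $g_\lambda$ in the frame directions, of order between 1 and $m$, exceeds $1/m$ in absolute value at 0.

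Fix $x_0\in F$ and put
$$\varphi_s(v)=G(sv,s)/G(x_0,s)-1.$$
Condition 2 gives $|\varphi_s(x/s)|\le\varepsilon$. Moreover, $1+\varphi_s(x/s+\cdot)$ is some $g_\lambda$ multiplied by a factor in $[1/C,C]$.

*Sorting the points.* Tile space by cubes of diameter $R$. Color them with $2^D$ colors so that distinct cubes of one color are at least $R/\sqrt D$ apart. For each cube meeting $F'$, fix an approximating $d$-plane and an orthonormal frame for it.

Put $\tau_j=\tau^{4^{-j}}$ for $0\le j\le m$. For $x\in F'$, let $j\ge1$ be the least order at which a frame derivative of $\varphi_s$ exceeds $\tau_j$ in absolute value at $x/s$. Such a $j\le m$ exists for small $\varepsilon$. That derivative is a first derivative of a frame derivative $f$ of order $j-1$. Hence
$$|f(x/s)|\le\tau_{j-1}=\tau_j^4,\qquad |w|>\tau_j,$$
where $w$ is the projection of $\nabla f(x/s)$ onto the span $P$ of the frame. Sort the points by color, by $s$, and by the multi-index of $f$. There are at most $C\log(1/\varepsilon)$ classes.

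*Losing a dimension.* Let $x,y$ belong to one class, with $|x-y|\le R':=s\tau_j^2$. They lie in the same cube, so they share the function $f$. The vector $v=(y-x)/s$ has length at most $\tau_j^2$. Its component normal to $P$ has length at most $2\tau^2R/s\le2\tau_j^4$.

Taylor's formula gives $|\nabla f(x/s)\cdot v|\le C\tau_j^4$, and hence $|w\cdot v|\le C\tau_j^4$. Thus $v$ is within $C\tau_j^3$ of $P\cap w^\perp$. Equivalently, $y$ is within $C\tau_jR'$ of a $(d-1)$-plane determined by $x$.

Take $c'=c\,4^{-m-1}$. Then $C\tau_j\le C\varepsilon^{2c'}\le\varepsilon^{c'}$, and
$$R'\ge\tau^{3/2}R\ge\varepsilon^{1-c/4}\ge\varepsilon^{1-c'}.$$
This proves the claim.

*Counting.* By the claim, $F$ is a union of at most $(C\log(1/\varepsilon))^D$ sets that are $(d,c)$-thin, with $d=\lfloor\beta\rfloor$ and $c=c(\beta,D)$. Condition 1 and a packing argument show that, for $\varepsilon\le r\le r'\le1$, a subset of $F$ of diameter at most $r'$ is covered by $C\Lambda^2(r'/r)^\beta$ sets of diameter at most $r$.

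For each thin set, use this bound from scale 1 to $R$, use thinness from $R$ to $\varepsilon^cR$, and use the bound again down to $\varepsilon$. The resulting cover has size at most
$$C\Lambda^2R^{-\beta}\cdot\varepsilon^{-cd}\cdot\Lambda^2(\varepsilon^{c-1}R)^\beta=C\varepsilon^{-\beta+c(\beta-d)-4\gamma}.$$
Taking $\gamma<c(\beta-d)/5$ completes the proof. ∎

## B Proof of Theorem 1

Suppose the theorem fails. Then there are $C_0,c>0$ such that, for
$$A=\{\alpha:\mathrm{Err}_n(\alpha)\le C_0n^{-c}\text{ for all }n\},$$
the points with $q(x)\in A$ and non-integer local dimension have positive measure. The local dimension is at most $D$ almost everywhere. So there is a non-integer $\beta\in(0,D)$ in its essential range on this set.

For each $\kappa>0$ there are therefore a constant $C_\kappa$ and a set $E_\kappa\subset\{q\in A\}$ of positive measure on which
$$C_\kappa^{-1}s^{\beta+\kappa}\le\mu(B(x,s))\le C_\kappa s^{\beta-\kappa}\qquad(0<s\le1).$$

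Take $\gamma$ from Lemma 2. Fix $\zeta\le\min(\gamma/2,\ c\beta/4,\ \theta\beta/7)$ with $2/\zeta$ a positive integer. Then fix $\kappa$ sufficiently small in terms of $\beta,\gamma,\zeta$. Let $R\to0$, and put
$$L=\log(1/R),\qquad \varepsilon=R^{\zeta/2},\qquad \Lambda_0=R^{-3\kappa}\le\varepsilon^{-\gamma}.$$
On $E_\kappa$ we have $\mu(B(x,s))\le\Lambda_0s^\beta$ for $s\ge R^2$, and $\mu(B(x,s))\ge s^\beta/\Lambda_0$ for $R^2\le s\le1$.

*Equal ranks give nearly equal radii.* Apply Lemma 1 with
$$T_0=\beta L/2,\qquad T=3\beta L,\qquad M=4L,\qquad \delta=R^\zeta.$$
Here $\sigma_{T_0-1}\le\delta$ and $\Delta\le CR^{2\zeta}$, and $\ell_T\le M$ on $E_\kappa$. By Markov's inequality there is $E\subset E_\kappa$, with $\mu(E)\ge\mu(E_\kappa)/2$, on which
$$\int_{T_0}^T1\wedge|\ell_t(x)-M\wedge Q_t(Z(x))|\,dt\le R^{2\zeta/3}.\tag{4}$$
The values of $Z$ split $E$ into at most $R^{-\zeta}+1$ classes. Let $F$ be one of them.

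*Nearly equal radii give nearly equal Gaussian averages.* Let $\psi(v)=\exp(-e^{-2v})$, which is 1-Lipschitz with values in $[0,1]$. Since $\rho_t(x)$ is the $e^{-t}$-quantile of $|x-X|$,
$$G(x,s)=\int_0^\infty\psi(\ell_t(x)+\log s)\,e^{-t}dt.$$
For $s\in[R^2,R]$, define $t_s$ by $e^{-t_s}=\Lambda_0^{1+\beta}s^\beta$. For small $\kappa$ we have $T_0\le t_s\le T$. If $t<t_s$, then $\rho_t>\Lambda_0s$ on $F$. Splitting the integral at $t_s$ and $T$, and using (4), gives for $x,y\in F$
$$|G(x,s)-G(y,s)|\le e^{-\Lambda_0^2}+2\Lambda_0^{1+\beta}s^\beta R^{2\zeta/3}+R^{3\beta}.$$
Since $G(x,s)\ge s^\beta/(e\Lambda_0)$, the right side is at most $\varepsilon G(x,s)$ for small $\kappa$ and $R$.

*The classes are too small.* Cover $F$ by $C\Lambda_0R^{-\beta}$ sets of diameter at most $R$. Apply Lemma 2 successively at the scales $R\varepsilon^i$, for $0\le i<2/\zeta$. At each scale, divide lengths by $R\varepsilon^i$ and masses by $(R\varepsilon^i)^\beta$.

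This covers $F$ by $C\Lambda_0R^{-2\beta+\gamma}$ subsets of diameter at most $R^2$, each of mass at most $\Lambda_0R^{2\beta}$. Summing over the classes,
$$\mu(E)\le CR^{\gamma-\zeta-6\kappa}\to0.$$
This contradicts $\mu(E)\ge\mu(E_\kappa)/2$. ∎

## C Supporting Results for Theorem 2 Proof

From now on Assumption 1 holds. It implies that $\mu$ has no atoms and that $K(x)=\sup_{t\ge1}\ell_t(x)/t$ is finite almost everywhere. Put $J=\lfloor\log_2(1/\rho_t(X))\rfloor$, which tends to infinity in probability.

**Lemma 3.**

(a) For $L,M>0$ and $T\ge\max(L,1)$,
$$\mathbb P_T\big(\ell_{t+L}(X)-\ell_{t-L}(X)>M\mid X\big)\le4LK(X)/M.$$

(b) Let $\omega$ be independent of $(X,t)$, and let $B_0,B_1,\dots$ be events determined by $(X,\omega)$. For $N,T\ge1$,
$$\mathbb P_T(B_J)\le\mathbb P(2K(X)>N)+C\Big(\frac NT\sum_{j\le NT}\mathbb P(B_j)\Big)^{1/2}.$$

(c) For each $L\ge1$, both $\mu_{X,t}(B(0,L))$ and $1/\mu_{X,t}(B(0,1/L))$ are bounded in probability.

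*Proof.* For (a), monotonicity gives $\int_0^T(\ell_{t+L}-\ell_{t-L})\,dt\le2L\ell_{T+L}$. Apply Markov's inequality.

For (b) and (c), we use that for every $r>0$,
$$\mathbb E\frac{\mu(B(X,Lr))}{\mu(B(X,r))}=\int\!\int_{B(y,Lr)}\frac{d\mu(x)}{\mu(B(x,r))}\,d\mu(y)\le C(L,D).\tag{5}$$
Indeed, $B(y,Lr)$ splits into $C(L,D)$ sets of diameter at most $r$, each contributing at most 1.

Given $X$, the set of $t\ge0$ with $J=j$ has length
$$w_j=\log\frac{\mu(B(X,2^{-j}))}{\mu(B(X,2^{-j-1}))}.$$
By (5), $\mathbb Ew_j^2\le C$. Also $J\le2K(X)T$. Cauchy–Schwarz applied to $T^{-1}\sum_{j\le NT}\mathbb E[w_j;B_j]$ gives (b).

Both variables in (c) are at most $\mu(B(X,L2^{-J}))/\mu(B(X,2^{-J-1}/L))$. This ratio is bounded in probability by (5) and (b). ∎

For a Radon measure $\nu$ and real $s$, put $\rho^\nu_s(y)=\inf\{r:\nu(B(y,r))\ge e^{-s}\}$, and define $\nu_{y,s}$ as for $\mu$. We use the usual convergence of quantiles. If $\nu_i\to\nu$ vaguely, $y_i\to y$ and $s_i\to s$, then $\rho^{\nu_i}_{s_i}(y_i)\to\rho^\nu_s(y)$ whenever $\rho^\nu_\cdot(y)$ is finite and continuous at $s$.

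A flat measure of dimension $d$ has $\rho_s(0)=e^{-s/d}$, and $\mathcal F$ is compact. Flatness at almost all scales therefore implies, for each $L$,
$$\sup_{|s|\le L}\Big|\ell_{t+s}(X)-\ell_t(X)-\frac{s}{d(X,t)}\Big|\to0\quad\text{in probability}.\tag{6}$$

Let $\mathcal U$ be the set of Radon measures $\nu$ with $\nu(B(y,r))=\nu(B(y',r))$ for all $r>0$ and all $y,y'$ in the support. Testing against continuous radial functions shows that $\mathcal U$ is vaguely closed.

**Lemma 4 (Kirchheim and Preiss [11]).** For each nonzero $\nu\in\mathcal U$ there are an integer $d\in\{0,\dots,D\}$ and an open set $O$ with $\nu(\mathbb R^D\setminus O)=0$, such that $O\cap\operatorname{supp}\nu$ is a $d$-dimensional analytic submanifold and $\nu$ is a constant multiple of its volume measure.

## D Proof of Theorem 2

Call $a$ and $b$ *rounded* when they are truncated to $[-T,T]$ and rounded to multiples of $1/T$. Recording them costs entropy $O(\log T)$.

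**Flatness gives a short code.** Choose $L_T\to\infty$ so slowly that $L_T=o(T)$ and (6) holds with $L=2L_T$. Let $t'$ be the last point at or before $t$ in a grid of spacing $L_T$. If the grid has a uniformly random offset, the law of $t'$ is within $L_T/T$ of that of $t$ in total variation. So, for some choice of offsets, (6) still holds with $t'$ in place of $t$.

Let $Z_T(x)$ record the rounded $a(x),b(x)$ and the values $d(x,t')$ at all grid points in $[0,T]$. Its entropy is $O(T/L_T+\log T)=o(T)$. The prediction $(a-b)/d(x,t')$ satisfies (1).

**A short code gives flatness.** Append the rounded $a,b$ to the code, and write $Z=Z_T$.

Let $e_T(x,t)$ be the absolute value of the expression in (1), truncated at 1. Set it to 1 for $t\notin[0,T]$. There are $\eta_T\to0$ such that, with probability tending to 1 for $x=X$,
$$\int_{\mathbb R} e_T(x,t+s)\,e^{-|s|}ds\le\eta_T.$$
Call $x$ *$t$-good* if this inequality holds.

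*Step 1: the code is spread evenly through typical neighborhoods.* Shift the dyadic grid by an independent uniform $\omega\in[0,1]^D$. Let $I_j$ be the cube of side $2^{-j}$ containing $X$.

Fix an integer $L\ge1$. For $j\ge L$, let $\pi_j$ be $\mu$ conditioned on $I_{j-L}$, and let $\pi'_j$ be $\mu$ conditioned on $I_{j-L}\cap\{Z=Z(X)\}$. Put
$$V_{L,j}=\sum_I|\pi_j(I)-\pi'_j(I)|,$$
where $I$ runs over the cubes of side $2^{-j-L}$. For fixed $\omega$, Pinsker's inequality gives
$$\sum_{j\ge L}\mathbb EV_{L,j}^2\le2\sum_{j\ge L}\big(H(Z\mid I_{j-L})-H(Z\mid I_{j+L})\big)\le4LH(Z)=o(T).$$
By Lemma 3(b), $V_L:=V_{L,J}\to0$ in probability.

For fixed $t$ and $\omega$, the sequence $\pi'_j(\text{not }t\text{-good})$ is a martingale in $j$. Doob's maximal inequality shows that $W_L:=\pi'_J(\text{not }t\text{-good})\to0$ in probability.

Finally, let $E_L$ be the event $B(X,L2^{-J})\subset I_{J-L}$. With a fixed $j\ge L$ in place of $J$, it fails with probability at most $2DL2^{-L}$. Lemma 3(b) gives $\lim_{L\to\infty}\limsup_T\mathbb P_T(E_L^c)=0$.

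*Step 2: $\operatorname{dist}(\mu_{X,t},\mathcal U)\to0$ in probability.* Suppose instead that the distance exceeds $\varepsilon$ with probability at least $2\varepsilon$ along a sequence of $T$. Along a subsequence, choose outcomes $(x_T,t_T,\omega_T)$ at which it exceeds $\varepsilon$ and such that:

- $t_T\to\infty$, and $V_L,W_L\to0$ for each $L$;
- $|a(x_T)|$, $|b(x_T)|$ and $1/|a(x_T)-b(x_T)|$ stay bounded;
- for each integer $L$, the variables in Lemma 3(a) and (c) stay bounded;
- for infinitely many $L$, the event $E_L$ holds for all large $T$.

This is possible by diagonalization. There are countably many requirements, and the bounds and the values of $L$ can be chosen so that their limiting failure probabilities sum to less than $\varepsilon$.

Pass to a further subsequence along which $\mu_{x_T,t_T}\to\nu$, $a(x_T)\to a_0$ and $b(x_T)\to b_0\ne a_0$. The bounds from (c) give $0\in\operatorname{supp}\nu$. The bounds from (a) give $\nu(\{0\})\le e^{-L}$ and $\nu(\mathbb R^D)\ge e^L$ for every $L$. Hence $0<\rho^\nu_s(0)<\infty$ for all $s$.

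Work in the magnified coordinates. We claim that each $y\in\operatorname{supp}\nu$ is a limit of $t_T$-good points with the same code as $x_T$. Fix $r\in(0,1)$. Choose $L>|y|+2$ such that $2\sqrt D\,2^{-L}<r$ and $E_L$ eventually holds. The cube $I_{J-L}$ contains $B(y,2r)$ and has bounded magnified mass, so $\pi_J(B(y,r))$ is bounded below. The small cubes have diameter less than $r$, so eventually
$$\pi'_J(B(y,2r))\ge\pi_J(B(y,r))-V_L>W_L.$$
This proves the claim.

Apply the claim to $y$ and to 0. Along both approximating sequences the values of $a,b$ tend to $a_0,b_0$, and the two sequences share the prediction $\Phi_T(Z(x_T),t_T+s)$. Along a subsequence, both prediction errors tend to zero for almost every $s$. Convergence of quantiles yields
$$\rho^\nu_{s+a_0}(y)\,\rho^\nu_{s+b_0}(0)=\rho^\nu_{s+b_0}(y)\,\rho^\nu_{s+a_0}(0)\quad\text{for almost every }s.$$

Thus $\rho^\nu_s(y)/\rho^\nu_s(0)$ is almost everywhere periodic, with period $|a_0-b_0|$. It tends to 1 as $s\to-\infty$, because the two radii tend to infinity and differ by at most $|y|$. So it equals 1 almost everywhere. Since
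$$\nu(B(y,r))=\int_{\mathbb R}1[\rho^\nu_s(y)\le r]\,e^{-s}ds,$$
we conclude that $\nu\in\mathcal U$, a contradiction.

*Step 3: from $\mathcal U$ to $\mathcal F$.* Fix $\varepsilon>0$ and put $S_t=\{x:\operatorname{dist}(\mu_{x,t},\mathcal F)>\varepsilon\}$. By Lemma 3(c), the laws of $\nu_T=\mu_{X,t}$ are tight. It suffices to show that $\mathbb P_T(X\in S_t)\to0$ along any sequence on which these laws converge.

By Skorokhod's representation, assume that $\nu_T\to\nu$ almost surely. Step 2 and Lemma 3 show that almost surely $\nu\in\mathcal U$, $0\in\operatorname{supp}\nu$ and $\nu(\{0\})=0$. So $\nu$ has no atoms, and Lemma 4 applies with $d\ge1$. There are two consequences:

- for $\nu$-almost every $y$, the measure $\nu_{y,L}$ tends to a flat measure as $L\to\infty$;
- the radius $\rho^\nu_L(y)$, which is the same for all $y$ in the support, is continuous in $L$ for large $L$.

Put
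$$O_L=\{y\in\operatorname{supp}\nu:\operatorname{dist}(\nu_{y,L},\mathcal F)<\varepsilon\},\qquad N_{T,L}=\{y:\operatorname{dist}((\nu_T)_{y,L},\mathcal F)>\varepsilon\}.$$
For large $L$, convergence of quantiles shows that every compact subset of $O_L$ has a neighborhood that eventually misses $N_{T,L}$. Hence
$$\limsup_T\nu_T(N_{T,L}\cap B(0,1))\le\nu(B(0,1)\setminus O_L),$$
and the right side tends to zero as $L\to\infty$.

The set $N_{T,L}$ is $S_{t+L}$ in magnified coordinates, and $\nu_T(B(0,1))\ge1$. So for each $\delta>0$ there is $L$ such that, for large $T$, with probability at least $1-\delta$,
$$\mu\big(S_{t+L}\cap B(X,\rho_t(X))\big)\le\delta\,\mu\big(B(X,\rho_t(X))\big).$$
For fixed $t$, Besicovitch's covering theorem shows that the points of $S_{t+L}$ satisfying this inequality have total mass at most $C_D\delta$. Therefore
$$\mathbb P_T(X\in S_t)\le\mathbb P_T(X\in S_{t+L})+L/T\le(C_D+1)\delta+L/T.$$
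Let $T\to\infty$ and then $\delta\to0$. ∎

## E Proof of Theorem 3

**(a)** Fix $\varepsilon>0$. By Egorov's theorem, $\mathrm{Err}_n(\alpha)\log n\to0$ uniformly on a set $A$ with $|A|\ge1-\varepsilon$. Choose $N\ge1$ with $\mathbb P(K(X)>N)\le\varepsilon$.

Apply Lemma 1 with $T_0=\varepsilon T$ and $M=NT$. Then $\Delta=o(1/T)$. With $\delta=\max(\sqrt{\Delta/T},T^{-2})$, both $M\delta$ and $\Delta/\delta$ tend to zero. Hence
$$\limsup_T\mathbb E_T\big[1\wedge|\ell_t(X)-M\wedge Q_t(Z(X))|\big]\le3\varepsilon.$$
The map $Z$ takes at most $T^2+1$ values. Letting $\varepsilon\to0$ slowly gives a short code that predicts $\ell_t(X)$, and therefore $\ell_{t+1}(X)-\ell_t(X)$. Apply Theorem 2 with $a=1$ and $b=0$.

**(b)** Here $|\ell_t(x)-t/\beta|\le C$ on the support, so $|Q_t(u)-t/\beta|\le C$ for $0<u\le1$. Discard the values of $q$ within $2\delta$ of 0 or 1. The average length of (3) is then $O(\delta)$ without truncation, so the bound in Lemma 1 becomes $C(\delta+\Delta/\delta)$.

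If $\mathrm{Err}_n(\alpha)\to0$ almost everywhere, the argument of (a) applies with $\delta=\max(\sqrt\Delta,1/T)$, and $\mu$ is flat at almost all scales. By (6), for every $L$ some $d\in\{1,\dots,D\}$ then satisfies $|L/\beta-L/d|\le2C+1$. This is impossible for large $L$, since $\beta$ is not an integer. ∎

## F Proof of Theorem 4

Under $\mathbb P_T$, run Algorithm 2 on the first $n(t)$ terms of an independent labeled sample sequence. The set of $t$ with $n(t)=n$ has length asymptotic to $(1-\theta)/n$. So consistent ranking means that $\mathbb E_T\mathrm{Mis}_{n(t)}\to0$.

In a nondegenerate problem, $\eta_y(x)=\mathbb P(Y=y\mid X=x)$ lies in $(0,1)$ almost everywhere. By the Lebesgue–Besicovitch differentiation theorem, class $y$ carries a fraction $\eta_y(x)+o(1)$ of the mass of small balls around almost every $x$. As in (2), for each fixed $\sigma>0$, with probability tending to 1,
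$$\ell_{t+\log\eta_y(x)-\sigma}(x)\le-\log r_k^y(x)\le\ell_{t+\log\eta_y(x)+\sigma}(x).$$
A fixed shift changes the law of $t$ by $o(1)$. Lemma 3(a), with $\sigma\to0$, therefore gives
$$\log\xi(X)=\ell_{t+\log p(X)}(X)-\ell_{t+\log(1-p(X))}(X)+o_{\mathbb P}(1).\tag{7}$$
In particular, $\log\xi(X)$ is bounded in probability.

**(a)** Given $t$ and the sample, let $F$ be the distribution function of $\log\xi(X)$, and let $\Psi$ be its quantile function. Put $W=F(\log\xi(X))$, so that $\log\xi(X)=\Psi(W)$ almost surely. Put $U=\mu\{p\le p(X)\}$, which is uniform.

Only points ordered differently by $p$ and $\xi$ contribute to $W-U$. Hence
$$\mathbb E_T|W-U|\le2\,\mathbb E_T\mathrm{Mis}_{n(t)}\to0.$$
Let $Z_T=\lfloor TU\rfloor/T$, which is a short code. Let $\Psi^M$ be $\Psi$ clipped to $[-M,M]$. For $\delta\ge1/T$, monotonicity of $\Psi$ and uniformity of $U$ give
$$\mathbb E_T|\Psi^M(W)-\Psi^M(Z_T)|\le2M\,\mathbb P_T(|W-U|>\delta)+4M\delta.$$
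So $\log\xi(X)-\Psi^{M_T}(Z_T)\to0$ in probability if $M_T\to\infty$ slowly enough.

By (7), $\Psi^{M_T}(Z_T)$ predicts the increment in (1) with $a=\log p$ and $b=\log(1-p)$. These functions differ almost everywhere. For each $T$, fix a sample sequence at which the expected prediction error, truncated at 1, is at most its mean. The predictor is then deterministic, and Theorem 2 applies.

**(b)** If $\mu$ is flat at almost all scales, (6) and (7) give
$$\log\xi(X)=\frac1{d(X,t)}\log\frac{p(X)}{1-p(X)}+o_{\mathbb P}(1).\tag{8}$$
If also $d(X,t)=d(X',t)$ with probability tending to 1, consistent ranking follows.

Conversely, suppose $\xi$ ranks consistently in every nondegenerate problem. Since $\mu$ has no atoms, there is a Borel function $U$ with values in $[0,1]$ and $U(X)$ uniform. Take $h\equiv1$, and consider the two problems with log-odds
$$1+\frac{U}{2D}\qquad\text{and}\qquad1+\frac{1-U}{2D}.$$
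By (a), $\mu$ is flat at almost all scales, so (8) holds in both problems.

If $d(X,t)<d(X',t)$, the leading term of (8) at $X$ exceeds that at $X'$ by at least $1/(2D^2)$ in both problems. But almost surely $p(X')>p(X)$ in one of them. Consistency therefore forces $\mathbb P_T(d(X,t)<d(X',t))\to0$, and symmetry completes the proof. ∎

## G Proofs for the Examples

**Example 1.** For a point $x$ with address $w_1w_2\dots$, put $q(x)=\sum_iw_i2^{-i}$. This is a target. If $x\in I_w$ and $w$ has length $j$, then $|u_w-q(x)|\le2^{-j}$. Summing over the prefixes of $w$ gives
$$\log(1/|I_w|)=j(2+q(x))+O(1).$$
The gaps around $I_w$ are longer than $I_w$, so $\mu(B(x,|I_w|))=2^{-j}$. Hence, uniformly on the support,
$$\ell_t(x)=(2+q(x))\,t/\log2+O(1).$$
This contradicts (6), so $\mu$ is not flat at almost all scales.

By (2), with probability at least $1-1/n$, the radii $r_k$ correctly order all pairs of sample points whose values of $q$ differ by more than $C/\log n$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\mathrm{Err}_n(\alpha)=O(1/\log n)$.

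**Example 2.** Let $V$ be the second coordinate, and let $x=(u,v)$ be in the support. The density of $U$ is linear, so for $r<\min(u,1-u)$,
$$\mu(B(x,r))=(\tfrac12+u)\,\mathbb E\,2\big(r^2-|v-V|^2\big)_+^{1/2}.$$
Let $j$ be the first index at which the bits of $v$ and $V$ differ. Its law is geometric and does not depend on $v$, and $|v-V|=\varepsilon_j(1+O(\varepsilon_j^2))$.

Put $m(r)=\mathbb E\,2(r^2-\varepsilon_j^2)_+^{1/2}$. Replacing $|v-V|$ by $\varepsilon_j$ changes the expectation by $O(r^2)\,\mathbb P(\varepsilon_j\le2r)$. Also
$$\mathbb P(\varepsilon_j\le2r)\le2\,\mathbb P(\varepsilon_j\le r/2)\le2m(r)/r.$$
Therefore
$$\mu(B(x,r))=(\tfrac12+u)\,m(r)\,(1+O(r)).$$

The function $m$ is increasing and satisfies $m(r)\ge r^2$ for small $r$. Circles have zero mass. So (2) shows that, with probability at least $1-1/n$, all the $k$-NN balls have mass $(k/n)(1+O(n^{-\theta/3}))$ and polynomially small radius.

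For some $c>0$, the radii thus correctly order all pairs whose first coordinates are more than $n^{-c}$ from each other and from the endpoints. This gives a polynomial rate for the target $q(u,v)=(u+u^2)/2$.

Finally, the support has zero area, and $\sup_x\mu(B(x,r))/r\to0$. The latter implies that every set of finite length is $\mu$-null. ∎
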